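# THE CRITICAL HÖLDER EXPONENT OF THE $L_1$-NORM DENSITY ESTIMATOR PROCESS

Claude

*Autonomous unpublished manuscript*

The $L_1$-norm density estimator process is studied over the symmetric probability kernels on $[-1/2,1/2]$ that lie in a Hölder ball of order $\alpha$. A single infinitely differentiable density, with unbounded support, is constructed for which the expected supremum of the process is $n^{1/2-\alpha+o(1)}$, for every $\alpha<1/2$ and every bandwidth between $1/n$ and $1$. No density gives a larger exponent. When $h_n\to0$ and $\sqrt n h_n\to\infty$, the functional central limit theorem holds for all densities if $\alpha>1/2$, and fails for all densities outside a meagre set if $\alpha<1/2$. The case $\alpha=1/2$ is left open. The limiting Gaussian process is sample continuous for every $\alpha>0$, so it does not detect the failure. The construction is based on Reed–Muller codes.

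*AMS subject classifications.* 60F17, 62G07, 94B05.

*Key words and phrases.* Kernel density estimator, $L_1$-norm, functional central limit theorem, Hölder class, locally decodable code.

## 1. Introduction: How rough may the kernels be?

Consider independent real observations $X_1,X_2,\dots$ with law $P$ and density $f$. All kernels in this paper are bounded and vanish off $[-1/2,1/2]$. For a bandwidth $h>0$ write $K_h(x)=h^{-1}K(x/h)$, and let $\nu_n=\sum_{i\le n}\delta_{X_i}-nP$. Then $n^{-1}K_h*\nu_n$ is the kernel density estimator minus its mean, and the $L_1$-norm density estimator process is

$$\xi_{n,h}(K):=n^{-1/2}\big\{\|K_h*\nu_n\|_1-E\|K_h*\nu_n\|_1\big\}.$$

Central limit theorems for one kernel go back to Csörgő and Horváth (1988) and Beirlant and Mason (1995). The process indexed by $K$ was introduced by Giné, Mason and Zaitsev (2003), cited below as GMZ. They assume

$$h_n\to0\quad\text{and}\quad\sqrt n\,h_n\to\infty.\tag{1.1}$$

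Their Theorem 6.1 shows that, for every $f$, the finite-dimensional distributions of $\xi_{n,h_n}$ converge to those of a centered Gaussian process $\xi$ with covariance

$$E\xi(K_1)\xi(K_2)=\|K_1\|_2\|K_2\|_2\int_{-1}^1\varphi\bigg(\frac{\int K_1(x)K_2(x+t)\,dx}{\|K_1\|_2\|K_2\|_2}\bigg)dt,\tag{1.2}$$

where $\varphi(\rho)=\frac2\pi\big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\big)$. Their Theorem 1.1 gives weak convergence in $\ell^\infty(\mathcal K)$, again for every $f$, if the class $\mathcal K$ is uniformly bounded and

$$\int_0^\infty\log N(\mathcal K,\partial_2,\varepsilon)\,d\varepsilon<\infty.$$

Here $N$ is the covering number and $\partial_2$ is the $L_2$ distance. This condition admits Hölder balls of order greater than $1$. In their one example of a class without weak convergence (Example 6.1), the process $\xi$ is itself unbounded.

Later, Zaitsev (2003) obtained rates of approximation for one kernel, and Goldenshluger and Lepski (2011) obtained upper bounds, uniform in the kernel, for the uncentered norms. We know of no published result that locates the smoothness at which the theorem of GMZ breaks down.

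For $0<\alpha\le1$, let $\mathcal K_\alpha$ be the class of even probability densities that vanish off $[-1/2,1/2]$ and satisfy

$$|K(x)-K(y)|\le20|x-y|^\alpha,\qquad x,y\in\mathbf R.$$

The constant $20$ is chosen for convenience. These classes decrease as $\alpha$ increases. Set

$$S_{n,h}(\alpha):=\sup_{K\in\mathcal K_\alpha}|\xi_{n,h}(K)|,\qquad L(x):=\sqrt{\log x\,\log\log x}.$$

The supremum is measurable because

$$|\xi_{n,h}(K_1)-\xi_{n,h}(K_2)|\le4\sqrt n\,\|K_1-K_2\|_1\le4\sqrt n\,\partial_2(K_1,K_2).\tag{1.3}$$

The principal result is a lower bound.

**THEOREM 1.1.** *There exist a $C^\infty$ density $f$ on $\mathbf R$ and an integer $n_0$ such that*

$$ES_{n,h}(\alpha)\ge n^{1/2-\alpha}e^{-6L(n)}$$

*for all $n\ge n_0$, all $h\in[1/n,1]$ and all $\alpha\in(0,1/2)$. The densities with this property are $L_1$-dense in the set of all densities.*

The next theorem shows that the exponent is exact and that the Gaussian limit does not account for it.

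**THEOREM 1.2.**

(a) *If $0<\alpha<1/2$, then $ES_{n,h}(\alpha)\le C_\alpha n^{1/2-\alpha}$ for all $f$, $n$ and $h$.*

(b) *If $1/2<\alpha\le1$ and (1.1) holds, then $\xi_{n,h_n}$ converges weakly to $\xi$ in $\ell^\infty(\mathcal K_\alpha)$ for every $f$.*

(c) *For every $0<\alpha\le1$, the process $\xi$ has a version with bounded, uniformly $\partial_2$-continuous paths on $\mathcal K_\alpha$.*

**COROLLARY 1.1.** *Suppose that $1/n\le h_n\le1$ for all large $n$, as is the case under (1.1). For the density of Theorem 1.1 and every $\alpha<1/2$,*

$$\frac{\log S_{n,h_n}(\alpha)}{\log n}\to\frac12-\alpha\qquad a.s.$$

*Moreover, the densities for which $\{S_{n,h_n}(\alpha)\}$ is stochastically bounded for some $\alpha<1/2$ form a meagre subset of the set of all densities, in the $L_1$ metric.*

Thus, for $\alpha<1/2$ and under (1.1), the finite-dimensional distributions always converge to those of a sample continuous Gaussian process, while for a generic density the processes do not converge.

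The density of Theorem 1.1 is unbounded and has unbounded support. Either feature can be removed at some cost in the conclusion.

**THEOREM 1.3.**

(a) *Let $r\ge0$ be an integer, and suppose that $h_n\to0$ and $nh_n^{r+1}\to\infty$. There exist a $C^\infty$ density with $f,f',\dots,f^{(r)}$ bounded, and a subsequence along which $S_{n,h_n}(\alpha)\to\infty$ a.s. for every $\alpha<1/2$.*

(b) *There exist a density on $[0,1]$ and an integer $n_0$ such that*

$$ES_{n,h}(\alpha)\ge n^{-1/2}h^{\alpha-1}e^{-6L(n)}$$

*for all $n\ge n_0$, $h\in[1/n,n^{-1/2}]$ and $\alpha\in(0,1/2)$.*

By part (a), every sequence satisfying (1.1) admits a bounded Lipschitz counterexample. For $h_n=n^{-1/5}$ there is one with three bounded derivatives. Part (b) concerns smaller bandwidths, but it has a consequence under (1.1) as well.

**EXAMPLE 1.1.** Let $\mathcal W_s$ be the class of even kernels in the unit ball of the Sobolev space $H^s(\mathbf R)$. Proposition 6.1 shows that $\xi$ is sample continuous on $\mathcal W_s$ for every $s>0$. Take $h_n=n^{-\vartheta}$ with $0<\vartheta<1/2$, and the density of Theorem 1.3(b).

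Let $s<\alpha<1/2$ and $t=1/(nh_n)$. The class $\mathcal K_\alpha$ is bounded in $H^s$, so $ct^{1/2+s}K_t\in\mathcal W_s$ for some $c>0$ and all $K\in\mathcal K_\alpha$. Also $\xi_{n,h_n}(K_t)=\xi_{n,1/n}(K)$. By Theorem 1.3(b) and the concentration inequality (4.4), almost surely,

$$\sup_{K\in\mathcal W_s}|\xi_{n,h_n}(K)|\ge ct^{1/2+s}S_{n,1/n}(\alpha)\ge n^{(\vartheta-1)(1/2+s)+1/2-\alpha-o(1)}.$$

Taking $\alpha$ close to $s$, we see that the supremum diverges whenever $s<\vartheta/(4-2\vartheta)$. For $h_n=n^{-1/5}$ this means $s<1/18$.

We do not settle the case $\alpha=1/2$. Nor do we decide whether, under (1.1), convergence on $\mathcal K_\alpha$ can fail for a density with compact support.

The mechanism behind Theorem 1.1 is the following. On a window that holds about one observation, the centering $nK_h*P$ is as large as the random term. This centering averages values of $K$ with weights that we are free to design. We arrange $n^{1-o(1)}$ such windows, each of which in effect tosses a coin. A kernel with at most about $n$ bumps, of height about $n^{-\alpha}$, can then encode all the tosses so that each window reads its own toss and contributes $n^{-1/2-\alpha-o(1)}$ with the desired sign.

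The encoding uses the classical local decoding of Reed–Muller codes along lines [Beaver and Feigenbaum (1990); see Katz and Trevisan (2000) and Yekhanin (2012)]. Locally decodable codes have produced counterexamples in analysis before, notably in Briët, Naor and Regev (2012), Briët and Labib (2021) and Briët and Green (2022). The closest idea is due to Briët, Dvir and Gopi (2019). They turn such codes into distributions on functions for which the uniform law of large numbers is slow, with a loss exponential in the number of symbols read. Here the functionals are prescribed to be $L_1$-norms of convolutions on the line, and we need a loss that is only polynomial in that number.

Sections 2 and 3 construct the code and the kernels. Section 4 constructs the densities and proves Theorems 1.1 and 1.3. Sections 5 and 6 prove Theorem 1.2 and Corollary 1.1.

## 2. Coding techniques

Fix an odd prime $p$ and an integer $m\ge2$, and set

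$$M=(3p)^{m+1},\qquad U=\{0,1,\dots,\lfloor(p-1)/m\rfloor\}^m\subset\mathbf F_p^m,\qquad k=|U|.$$

Then

$$(p/m)^m\le k\le p^m.\tag{2.1}$$

Write $[y]$ for the representative of $y\in\mathbf F_p$ in $\{0,\dots,p-1\}$, and apply this notation to vectors coordinatewise. The additive map

$$\iota(y_0,\dots,y_m)=\sum_{i=0}^my_i(3p)^i$$

sends $\{0,\dots,3p-1\}^{m+1}$ bijectively onto $\{0,\dots,M-1\}$. Define

$$\ell_u=\frac1p\sum_{s\in\mathbf F_p}\delta_{\iota([s(1,u)])},\quad u\in U,\qquad\qquad\Omega=\iota\big(\{p,\dots,2p-1\}^{m+1}\big).$$

We have $|\Omega|=p^{m+1}$, and $\ell_u$, $1_\Omega$ and $1_\Omega*\ell_u$ are supported in $[0,M)$.

The first lemma says that one sequence of length $M$ can respond in a prescribed way to each of the $k$ filters $\ell_u$.

**LEMMA 2.1.** *There exist numbers $\theta\in[0,1]$, $\kappa\in\mathbf R$ and $\gamma\ge1/(8p^3)$, and for each $e\in\{-1,1\}^U$ a random function $A_e:\mathbf Z\to[0,1]$, defined on a finite probability space, such that:*

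(i) *$A_e$ and all the $A_e*\ell_u$ are supported in $[0,M)$;*

(ii) *for each $x$, the law of $A_e(x)$ does not depend on $e$;*

(iii) *$E\min\{\theta,(A_e*\ell_u)(x)\}=\kappa+\gamma e_u$ for all $u\in U$ and $x\in\Omega$.*

**PROOF.** We first choose the constants. For $a\in\{0,1\}$, let $(Y_s)_{s\in\mathbf F_p}$ be uniform among the $\mathbf F_p$-valued vectors with sum $a$, and put $\Sigma_a=\sum_s[Y_s]$. For integers $j$ let

$$g(j)=E\min(j,\Sigma_0)-E\min(j,\Sigma_1).$$

The variable $\Sigma_0$ takes its values in $\{0,p,\dots,(p-1)p\}$, so one of these values, $j_0$, has probability at least $1/p$. The variable $\Sigma_1$ never equals $j_0$. Hence

$$g(j_0+1)-2g(j_0)+g(j_0-1)=-\Pr\{\Sigma_0=j_0\}\le-1/p.$$

Therefore $|g(j_1)|\ge1/(4p)$ for some $j_1\in\{j_0-1,j_0,j_0+1\}$. Since $g(-1)=0$, we have $0\le j_1\le p^2$. Put $\theta=j_1/p^2$ and $\gamma=|g(j_1)|/(2p^2)$. We can then choose $\kappa$, and name the values $0,1$ as $a(1),a(-1)$ in some order, so that

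$$E\min\{\theta,p^{-2}\Sigma_{a(\pm1)}\}=\kappa\pm\gamma.\tag{2.2}$$

Now fix $e$. Lagrange interpolation in each coordinate gives a polynomial over $\mathbf F_p$ in $m$ variables that equals $a(e_u)$ at each $u\in U$. Its total degree is at most $m\lfloor(p-1)/m\rfloor\le p-1$. Homogenizing it, we get a form $Q$ of degree $p-1$ in $m+1$ variables with $Q(1,u)=a(e_u)$.

For any $y\in\mathbf F_p^{m+1}$, the polynomial $s\mapsto Q(y-s(1,u))$ has degree at most $p-1$, and its coefficient of $s^{p-1}$ is $a(e_u)$. The sum $\sum_{s\in\mathbf F_p}s^i$ is $0$ for $0\le i<p-1$ and is $-1$ for $i=p-1$. Thus

$$\sum_{s\in\mathbf F_p}Q(y-s(1,u))=-a(e_u).\tag{2.3}$$

Let $(R_s)_{s\in\mathbf F_p}$ be uniform among the $\mathbf F_p$-valued vectors with sum $0$, and put $F(y)=R_{y_0}-Q(y)$. Define

$$A_e(\iota(y))=p^{-1}[F(y\bmod p)],\qquad y\in\{0,\dots,2p-1\}^{m+1},$$

and let $A_e=0$ elsewhere. Property (i) holds because adding $[s(1,u)]$ to such a $y$ keeps all coordinates below $3p$. Property (ii) holds because each $F(y)$ is uniform on $\mathbf F_p$.

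If $x=\iota(y)\in\Omega$, every point $y-[s(1,u)]$ lies in $\{0,\dots,2p-1\}^{m+1}$. Therefore

$$(A_e*\ell_u)(x)=p^{-2}\sum_s[F(y-s(1,u))].$$

The first coordinate $y_0-s$ runs once through $\mathbf F_p$. By (2.3), the vector $(F(y-s(1,u)))_s$ is uniform among those with sum $a(e_u)$. So (iii) follows from (2.2). $\square$

## 3. A family of Hölder kernels

We keep the notation of Section 2. Let $\zeta=10^{-4}/M$, and let $V$ be a random variable with a $C^\infty$ density supported in $[-\zeta,\zeta]$. For $u\in U$ put

$$\mu_u=\tfrac13(\ell_u+\delta_{2M}+\delta_{6M}),$$

and let $P_u$ be the convolution of $\mu_u$ with the law of $V$. Given

$$\tau\in[1/6,1/3]\quad\text{and}\quad\lambda\in[100M,200M],$$

define

$$D_u(K)=E\big\{\|K_\lambda*(\delta_{6M+V}-3\tau P_u)\|_1-\|K_\lambda*(\delta_{2M+V}-3\tau P_u)\|_1\big\}.$$

This is the mean effect on the $L_1$-norm of moving a lone observation from near $2M$ to near $6M$.

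**LEMMA 3.1.** *Let $0<\alpha\le1$, let $\tau$ and $\lambda$ be as above, and put $\Gamma=\lambda^{-1-\alpha}p^{m-2}/200$. There exist numbers $d_u$ such that, for all real $z_u$, $u\in U$,*

$$\sup_{K\in\mathcal K_\alpha}\sum_uz_uD_u(K)\ge\sum_uz_ud_u+\Gamma\sum_u|z_u|.\tag{3.1}$$

**PROOF.** For each $e\in\{-1,1\}^U$ we build a random kernel from $A=A_e$. Write $\check v(x)=v(-x)$. Let $\Lambda(x)=(1-4|x|)_+$, which has integral $1/4$, and let $b=\tau\theta/(1-\tau)\le1/2$. Set

$$w=A+b1_{\Omega-2M},\qquad W(x)=\sum_{i\in\mathbf Z}w(i)\Lambda(x-i),\qquad\psi(x)=\lambda^{-\alpha}W\big(\lambda(x-\tfrac25)\big),$$

and

$$K^e=c\cdot4\Lambda+\psi+\check\psi,\qquad c=1-2\int\psi.$$

We check that $K^e\in\mathcal K_\alpha$. We have $0\le w\le1$ and $\|w\|_1\le2M$, and $W$ is supported in $[-3M,M]$. So $\psi$ is supported in $[0.37,0.41]$ and $0.99\le c\le1$. Hence $K^e$ is an even probability density with the required support. With $t=|x-y|$,

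$$|K^e(x)-K^e(y)|\le4\min(1,4t)+\lambda^{-\alpha}\min(1,4\lambda t)\le20t^\alpha.$$

Next we reduce $D_u(K^e)$ to a quantity on the integers. Put

$$\nu^+=\delta_{6M}-3\tau\mu_u=(1-\tau)\delta_{6M}-\tau(\ell_u+\delta_{2M}),$$

$$\nu^-=\delta_{2M}-3\tau\mu_u=(1-\tau)\delta_{2M}-\tau(\ell_u+\delta_{6M}).$$

For a sequence $v$ let $\Delta_u(v)=\|v*\nu^+\|_1-\|v*\nu^-\|_1$, with norms in $\ell_1(\mathbf Z)$.

The measures in the definition of $D_u$ live on an interval of length at most $7M\le0.07\lambda$. The supports of the three parts of $K^e_\lambda$ are at least $0.12\lambda$ apart. Their convolutions with these measures therefore have disjoint supports, and the norms add.

If $V$ is replaced by $0$, the part $\psi$ contributes

$$\lambda^{-1-\alpha}\|W*\nu^\pm\|_1=\tfrac14\lambda^{-1-\alpha}\|w*\nu^\pm\|_1,$$

and similarly for $\check\psi$. For $|t|\le\zeta$,

$$\|W(\cdot-t)-W\|_1\le\zeta\|W'\|_1=2\zeta\|w\|_1\le4M\zeta.$$

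So restoring $V$ changes each of the four norms $\|W*\nu^\pm\|_1$, $\|\check W*\nu^\pm\|_1$ by at most $(1+3\tau)4M\zeta\le8M\zeta$. We obtain

$$D_u(K^e)=cD_u(4\Lambda)+\lambda^{-1-\alpha}\big\{\tfrac14\Delta_u(w)+\tfrac14\Delta_u(\check w)+r_u\big\},\qquad|r_u|\le0.0032.\tag{3.2}$$

To compute $\Delta_u$, consider the disjoint intervals $I_j=((2j-1)M,(2j+1)M)$. By Lemma 2.1(i), the convolutions of the pieces of $w$ and $\check w$ are supported as follows.

| Piece | $*\,\ell_u$ | $*\,\delta_{2M}$ | $*\,\delta_{6M}$ |
|---|---|---|---|
| $A$, in $w$ | $I_0$ | $I_1$ | $I_3$ |
| $b1_{\Omega-2M}$, in $w$ | $I_{-1}$ | $I_0$ | $I_2$ |
| $\check A$, in $\check w$ | $I_0$ | $I_1$ | $I_3$ |
| $b1_{2M-\Omega}$, in $\check w$ | $I_1$ | $I_2$ | $I_4$ |

For nonnegative sequences,

$$\|g_1-g_2\|_1=\|g_1\|_1+\|g_2\|_1-2\|\min(g_1,g_2)\|_1.$$

Apply this to the convolutions of $v\in\{w,\check w\}$ with the positive and negative parts of $\nu^\pm$. The first two terms always add up to $(1+\tau)\|v\|_1$. For $\nu^+$ the table shows no overlap. For $\nu^-$ the only overlap is in $I_0$ when $v=w$, and in $I_1$ when $v=\check w$. Since $(1-\tau)b=\tau\theta$,

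$$\Delta_u(w)=2\tau\sum_{x\in\Omega}\min\{\theta,(A*\ell_u)(x)\},$$

$$\Delta_u(\check w)=2\sum_{x\in I_1\cap\mathbf Z}\min\big\{(1-\tau)A(2M-x),\ \tau b(1_{2M-\Omega}*\ell_u)(x)\big\}.$$

Now average over $A$. By Lemma 2.1(ii), neither $Ec$ nor $E\Delta_u(\check w)$ depends on $e$. By Lemma 2.1(iii),

$$\tfrac14E\Delta_u(w)=\tfrac12\tau p^{m+1}(\kappa+\gamma e_u),\qquad\tfrac12\tau p^{m+1}\gamma\ge p^{m-2}/96.$$

Hence (3.2) gives numbers $d_u$, not depending on $e$, such that

$$e_u\{ED_u(K^e)-d_u\}\ge\lambda^{-1-\alpha}\big(p^{m-2}/96-0.0032\big)\ge\Gamma.$$

Choose $e$ so that $z_u=e_u|z_u|$ for all $u$. The supremum in (3.1) is at least $E\sum_uz_uD_u(K^e)$, which proves the lemma. $\square$

## 4. Proofs of Theorems 1.1 and 1.3

We first fix the parameters of the code. For large $T$ let

$$m+1=\Big\lceil\sqrt{\log T/\log\log T}\,\Big\rceil.$$

By Bertrand's postulate there is an odd prime $p$ between $T^{1/(m+1)}/6$ and $T^{1/(m+1)}/3$. For $T$ above an absolute constant $T_0$, we have $m\ge2$ and

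$$2^{-m-1}T\le M\le T,\qquad\log p\le L(T),\qquad m\log m\le\tfrac12L(T),\tag{4.1}$$

$$k\le3^{-m}T\le T/(\log_2T)^4.\tag{4.2}$$

Let $q$ and $N$ be positive integers, let $H>0$, and put $\eta=H/(100M)$. A *block with parameters $(T,q,N,H)$* is an interval made of $qk$ consecutive cells of length $5H$, together with the following measure on it.

Each cell $j$ has a center $x_j$ and a label $u_j\in U$, and every label is used $q$ times. On cell $j$ the measure is $1/N$ times the image of $P_{u_j}$ under $y\mapsto x_j+\eta y$. This image is supported within $0.07H$ of $x_j$.

A block has mass $qk/N$ and length $5Hqk$. Its density is $C^\infty$ and vanishes near its endpoints. We say that $f$ *contains* the block if $P$ agrees with this measure on the interval.

**PROPOSITION 4.1.** *If $T_0$ is large enough, $T\ge T_0$, and $f$ contains a block with parameters $(T,q,N,H)$, then*

$$ES_{n,h}(\alpha)\ge T^{1-\alpha}e^{-5L(T)}\sqrt{q/N}$$

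*for all $n\in[N/2,N]$, $h\in[H,2H]$ and $\alpha\in(0,1]$.*

**PROOF.** Put $\tau=n/(3N)$ and $\lambda=h/\eta$. These lie in the ranges required in Section 3.

The function $K_h$ vanishes off $[-H,H]$. Its convolution with the restriction of $\nu_n$ to cell $j$ is supported within $1.07H$ of $x_j$. Its convolution with the rest of $\nu_n$ vanishes there. So $\|K_h*\nu_n\|_1$ is a sum of one term for each cell and one term for the complement of the block.

Call the two intervals $x_j+\eta[2M-\zeta,2M+\zeta]$ and $x_j+\eta[6M-\zeta,6M+\zeta]$ the *probes* of cell $j$. Call the cell *good* if it holds exactly one observation and that observation lies in a probe. This has probability

$$\frac{2n}{3N}\Big(1-\frac1N\Big)^{n-1}\ge\frac1{3e}\ge\frac19.$$

Let $\mathcal F$ record, for each $i\le n$, which cell (if any) contains $X_i$ and whether $X_i$ lies in the union of its probes. Let it also record the values of all observations outside the good cells. Given $\mathcal F$, the observation in a good cell $j$ is

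$$x_j+\eta(4M+2M\varepsilon_j+V_j),$$

where the $\varepsilon_j$ are symmetric signs, the $V_j$ are copies of $V$, and all are independent. After a change of scale, the term of such a cell is

$$\|K_\lambda*(\delta_{4M+2M\varepsilon_j+V_j}-3\tau P_{u_j})\|_1.$$

Let $G_u$ be the number of good cells with label $u$, and let $Z_u$ be the sum of their signs. Averaging over the $V_j$ gives

$$E\{\xi_{n,h}(K)\mid\mathcal F,\varepsilon\}=Y(K)+\frac1{2\sqrt n}\sum_uZ_uD_u(K),$$

where $Y(K)$ is $\mathcal F$-measurable.

By Jensen's inequality, $ES_{n,h}(\alpha)$ is at least the expected supremum of the absolute value of the right side. Reversing all the signs preserves the conditional law, so the triangle inequality allows us to drop $Y$. Since $EZ_u=0$, Lemma 3.1 yields

$$ES_{n,h}(\alpha)\ge\frac1{2\sqrt n}E\sup_{K\in\mathcal K_\alpha}\sum_uZ_uD_u(K)\ge\frac\Gamma{2\sqrt n}\sum_uE|Z_u|.\tag{4.3}$$

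By Khintchine's inequality and $G_u\le q$,

$$E|Z_u|\ge E\sqrt{G_u/3}\ge\frac{EG_u}{\sqrt{3q}}\ge\frac{\sqrt q}{9\sqrt3}.$$

By (2.1) and $\lambda\le200M$,

$$\Gamma k\ge200^{-3}M^{-1-\alpha}p^{2m-2}m^{-m}=\frac{200^{-3}M^{1-\alpha}}{9^{m+1}m^mp^4}.$$

In view of (4.1), the right side of (4.3) is at least

$$T^{1-\alpha}\sqrt{q/N}\,\exp\{-\tfrac92L(T)-O(m)\},$$

with an absolute implied constant. As $m=o(L(T))$, the proposition follows. $\square$

The proposition makes no assumption on $f$ outside the block. We may therefore put many blocks side by side, a device familiar from the slow convergence theorems in Devroye and Györfi (1985).

**PROOF OF THEOREM 1.1.** Let $f_0$ be any $C^\infty$ density with compact support. For each $l\ge l_0$ and $1\le i\le l$, take a block with parameters $(2^l,1,2^l,2^{-i})$. Place these blocks one after another, a unit distance apart, to the right of the support of $f_0$.

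By (4.2), their total mass $\beta$ is at most $\sum_{l\ge l_0}l^{-3}$. Let $f$ be $(1-\beta)f_0$ plus the densities of the blocks. The sum is locally finite, so $f$ is a $C^\infty$ density. Since $\|f-f_0\|_1=2\beta\to0$ as $l_0\to\infty$, such densities are dense.

Given $n\ge2^{l_0}$ and $h\in[1/n,1]$, choose $l$ with $2^{l-1}<n\le2^l$, and then $1\le i\le l$ with $2^{-i}\le h\le2^{1-i}$. Proposition 4.1 gives

$$ES_{n,h}(\alpha)\ge n^{1/2-\alpha}e^{-5L(2n)},$$

and $5L(2n)\le6L(n)$ for large $n$. $\square$

We pass from expectations to almost sure statements by a standard inequality.

**FACT 4.1** [McDiarmid (1989)]. *If a function $F$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $Ee^{t(F-EF)}\le e^{nc^2t^2/8}$ for all real $t$.*

For $S_{n,h}(\alpha)$ we may take $c=2/\sqrt n$. Hence, for all $f$, $n$ and $h$,

$$\Pr\{|S_{n,h}(\alpha)-ES_{n,h}(\alpha)|\ge t\}\le2e^{-t^2/2},\qquad t>0.\tag{4.4}$$

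**PROOF OF THEOREM 1.3.** (a) For $l\ge l_0$ take a block with parameters

$$\big(2^l,\ \lfloor n_l2^{-l}\rfloor,\ n_l,\ h_{n_l}\big),$$

where the increasing integers $n_l\ge2^l$ are still to be chosen. By (4.2), its mass is at most $l^{-4}$. The $i$th derivative of its density is bounded by $C(l,i)/(n_lh_{n_l}^{i+1})$. We choose $n_l$ so large that this is at most $1$ for $0\le i\le r$.

Assemble $f$ as in the previous proof. Proposition 4.1 gives

$$ES_{n_l,h_{n_l}}(\alpha)\ge2^{-1/2}\,2^{l(1/2-\alpha)}e^{-5L(2^l)}.$$

This grows exponentially in $l$, so (4.4) and the Borel–Cantelli lemma prove (a).

(b) For $l\ge l_0$ and $l/3\le i\le l$, take a block with parameters $(2^i,1,2^l,2^{-i})$. By (4.2), its mass is at most $i^{-4}$ and its length is at most $5i^{-4}$. For large $l_0$, the total mass and the total length are both below $1/2$. Place the blocks in $[0,1/2]$ and spread the remaining mass uniformly on $[1/2,1]$.

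Given a large $n$ and $h\in[1/n,n^{-1/2}]$, choose $l$ and $i$ as in the proof of Theorem 1.1. Then $i>(l-1)/2\ge l/3$, so the corresponding block is present. Proposition 4.1 gives

$$ES_{n,h}(\alpha)\ge h^{\alpha-1}(2n)^{-1/2}e^{-5L(2n)},$$

which implies (b). $\square$

## 5. Increments of the process and proofs of Theorem 1.2(a), (b) and Corollary 1.1

The argument of this section refines the blocking and Poissonization in Section 3 of GMZ. We use their comparison lemma in the following form.

**FACT 5.1** [GMZ, Lemma 2.1 and Remark 2.1]. *Let $\pi_n$ be Poisson with mean $n$ and independent of the $X_i$, and let $P(B)\le1/2$. If $\Psi\ge0$ is a measurable function of the restriction of a point measure to $B$, then*

$$E\Psi\Big(\sum_{i\le n}\delta_{X_i}\Big)\le2E\Psi\Big(\sum_{i\le\pi_n}\delta_{X_i}\Big).$$

**PROPOSITION 5.1.** *There is an absolute constant $C$ such that, for all $f$, $n$, $h$, all kernels $K_1,K_2$ and all real $t$,*

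$$E\exp\{t(\xi_{n,h}(K_1)-\xi_{n,h}(K_2))\}\le4\exp\{Ct^2\partial_2^2(K_1,K_2)\}.$$

**PROOF.** Put $G=K_1-K_2$ and $\varepsilon=\|G\|_2\ge\|G\|_1$. Let

$$J_j=[jh,(j+1)h),\qquad J_j^+=[(j-\tfrac12)h,(j+\tfrac32)h),\qquad p_j=P(J_j^+),$$

$$Y_j=n^{-1/2}\int_{J_j}\big(|(K_1)_h*\nu_n|-|(K_2)_h*\nu_n|\big),\qquad B_j=n^{-1/2}\int_{J_j}|G_h*\nu_n|.$$

A tilde will indicate that $\nu_n$ is replaced by $\sum_{i\le\pi_n}\delta_{X_i}-nP$. These variables depend only on the points in $J_j^+$, and $|Y_j|\le B_j$, $|\tilde Y_j|\le\tilde B_j$. By the Cauchy–Schwarz inequality,

$$\max(EB_j,E\tilde B_j)\le\Big(h\int_{J_j}EG_h^2(x-X_1)\,dx\Big)^{1/2}\le\varepsilon\sqrt{p_j}.$$

Adding one point changes $B_j$ or $\tilde B_j$ by at most $b=\varepsilon/\sqrt n$. With $g(x)=e^x-1-x$, this implies the standard bound

$$Ee^{s(\tilde B_j-E\tilde B_j)}\le\exp\{np_jg(|s|b)\}.\tag{5.1}$$

To verify it, split the Poisson process into $R$ independent, identically distributed parts. The $i$th martingale difference of $\tilde B_j$ is bounded in absolute value by $b(N_i+EN_i)$, where $N_i$ counts the points of the $i$th part in $J_j^+$. Its conditional moment generating function at $s$ is therefore at most

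$$1+Eg\big(|s|b(N_i+EN_i)\big)=1+np_jg(|s|b)/R+O(R^{-2}).$$

Multiplying these bounds and letting $R\to\infty$ gives (5.1).

For any integrable $Y$ and any constant $c$, Jensen's inequality gives

$$Ee^{t(Y-EY)}\le Ee^{t(Y-c)}\,Ee^{-t(Y-c)}\le E\cosh(2t(Y-c)).\tag{5.2}$$

Suppose first that $2|t|\varepsilon\le\sqrt n$. Since $g(x)\le x^2$ on $[0,1]$, (5.1) and (5.2) imply

$$Ee^{t(\tilde Y_j-E\tilde Y_j)}\le E\cosh(2t\tilde B_j)\le\cosh(2t\varepsilon\sqrt{p_j})\,e^{4t^2\varepsilon^2p_j}\le e^{6t^2\varepsilon^2p_j}.\tag{5.3}$$

For indices of one parity the intervals $J_j^+$ are disjoint. At most three such indices have $p_j>1/4$, and we make each of them a group by itself. List the others, and close a group whenever its mass first exceeds $1/4$. This makes at most four more groups, each of mass at most $1/2$. The two parities give at most $14$ groups in all.

Let $Y$ be the sum of the $Y_j$ over one group. If the group has mass at most $1/2$, apply the first inequality of (5.2) with $c=E\tilde Y$. Fact 5.1, the independence of the $\tilde Y_j$ and (5.3) give

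$$Ee^{t(Y-EY)}\le\big(2e^{3t^2\varepsilon^2}\big)^2.$$

If the group is a single index $j$, then (5.2) and Fact 4.1 give

$$Ee^{t(Y-EY)}\le E\cosh(2tB_j)\le\cosh(2t\varepsilon)\,e^{2t^2\varepsilon^2}\le e^{4t^2\varepsilon^2}.$$

Finally, if $2|t|\varepsilon>\sqrt n$, then $|t(Y-EY)|\le4|t|\sqrt n\,\varepsilon\le8t^2\varepsilon^2$.

Thus $Ee^{t(Y-EY)}\le4e^{8t^2\varepsilon^2}$ for every group and every $t$. Hölder's inequality over the groups finishes the proof. $\square$

**PROOF OF THEOREM 1.2(a), (b).** We use two standard results [van der Vaart and Wellner (1996), Theorem 2.7.1 and Section 2.2]. The first is

$$\log N(\mathcal K_\alpha,\partial_2,\varepsilon)\le C_\alpha\varepsilon^{-1/\alpha}.$$

The second is Dudley's bound: a separable process $Z$ with sub-Gaussian increments on a pseudometric space $(\mathcal T,d)$ satisfies

$$E\sup_{d(s,t)\le\delta}|Z(s)-Z(t)|\le C\int_0^\delta\sqrt{\log(1+N(\mathcal T,d,\varepsilon))}\,d\varepsilon.\tag{5.4}$$

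By Proposition 5.1, this applies to $\xi_{n,h}$ with $d=\partial_2$ and an absolute constant.

If $\alpha>1/2$, the integral converges, so the processes are asymptotically equicontinuous. Together with the finite-dimensional convergence quoted in Section 1, this proves (b).

If $\alpha<1/2$, let $\mathcal T$ be a minimal $\delta$-net of $\mathcal K_\alpha$, with $\delta=n^{-\alpha}$. Its entropy at scale $\varepsilon$ is at most $C_\alpha\max(\varepsilon,\delta)^{-1/\alpha}$. Also $E|\xi_{n,h}(K)|\le1$ for each $K\in\mathcal K_\alpha$, by Fact 4.1. Applying (5.4) on $\mathcal T$ and (1.3) off $\mathcal T$, we get

$$ES_{n,h}(\alpha)\le C_\alpha\delta^{1-1/(2\alpha)}+4\sqrt n\,\delta=(C_\alpha+4)\,n^{1/2-\alpha}.\qquad\square$$

**PROOF OF COROLLARY 1.1.** By (4.4), almost surely $|S_{n,h_n}(\alpha)-ES_{n,h_n}(\alpha)|\le2\sqrt{\log n}$ for all large $n$. The first assertion now follows from Theorems 1.1 and 1.2(a).

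For fixed $n$, the map $f\mapsto E_fS_{n,h_n}(\alpha)$ is continuous in $L_1$. Indeed, the supremum is at most $2\sqrt n$. Replacing $f$ by $f_1$ changes the joint density of the sample by at most $n\|f-f_1\|_1$ in $L_1$. At a fixed sample it changes $\xi_{n,h_n}(K)$ by at most $C_n\|f-f_1\|_1$, uniformly in $K\in\mathcal K_\alpha$.

Hence the sets

$$\{f:\ E_fS_{n,h_n}(\alpha)\le j\ \text{ for all }n\},\qquad\alpha\in\mathbf Q\cap(0,1/2),\quad j\in\mathbf N,$$

are closed. They have empty interior by Theorem 1.1. By (4.4) and monotonicity in $\alpha$, their union contains every density for which $\{S_{n,h_n}(\alpha)\}$ is stochastically bounded for some $\alpha<1/2$. $\square$

## 6. Proof of Theorem 1.2(c)

The following proposition covers both $\mathcal K_\alpha$ and the classes of Example 1.1. Its proof shows that the covariance (1.2) is insensitive to the small Fourier coefficients of a kernel, however many there are.

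**PROPOSITION 6.1.** *Let $\alpha>0$ and $B<\infty$. Let $\mathcal K$ be a class of even kernels with $\|K\|_2\le B$ and $\|K(\cdot+t)-K\|_2\le B|t|^\alpha$ for $|t|\le1/2$. Put $d^2(K_1,K_2)=E(\xi(K_1)-\xi(K_2))^2$, with $\xi(0)=0$. Then*

$$\log N(\mathcal K,d,\varepsilon)\le C\varepsilon^{-2/(1+2\alpha)}\log(1/\varepsilon),\qquad0<\varepsilon<1/2,\tag{6.1}$$

*where $C=C(\alpha,B)$. Moreover, $\xi$ has a version with bounded, uniformly $\partial_2$-continuous paths on $\mathcal K$.*

**PROOF.** Let $\hat K_j$, $j\in\mathbf Z$, be the coefficients of $K$ in the orthonormal basis $2^{-1/2}e^{i\pi jx}$ of $L_2[-1,1]$. They are real because $K$ is even. Put $a(K)=\hat K/\|K\|_2$, and $a(0)=0$. For $|t|\le1$, the argument of $\varphi$ in (1.2) equals

$$\sum_ja_j(K_1)a_j(K_2)e^{i\pi jt}.$$

Since $\varphi'=\frac2\pi\arcsin$, we have $\varphi(\rho)=\sum_{r\ge2}c_r\rho^r$ with $c_r\ge0$ and $\sum rc_r=1$. For $a$ in the unit ball of $\ell_2(\mathbf Z)$, define the square-summable array

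$$\Phi(a)=\big(\sqrt{2c_r}\,a_{j_1}\cdots a_{j_r}:\ r\ge2,\ j_1+\dots+j_r=0\big).$$

Expanding $\varphi$ in (1.2) and integrating term by term gives

$$E\xi(K_1)\xi(K_2)=\big\langle\|K_1\|_2\Phi(a(K_1)),\ \|K_2\|_2\Phi(a(K_2))\big\rangle.\tag{6.2}$$

We have $\|\Phi(a)\|\le1$. Since $\|a^{\otimes r}-b^{\otimes r}\|\le\min(2,r\|a-b\|)$, we also have

$$\|\Phi(a)-\Phi(b)\|^2\le4\|a-b\|.\tag{6.3}$$

For $K_1\ne0$, $\|a(K_1)-a(K_2)\|\le2\partial_2(K_1,K_2)/\|K_1\|_2$. So (6.2) and (6.3) give $d\le C\partial_2^{1/2}$ on $\mathcal K$.

Let $\bar a$ be obtained from $a=a(K)$ by setting to zero the coordinates with $|\hat K_j|\le\varepsilon$. In a tuple with $j_1+\dots+j_r=0$, each index is determined by the others. Hence the tuples with a deleted index in a given position contribute at most $\varepsilon^2/\|K\|_2^2$ to $\sum a_{j_1}^2\cdots a_{j_r}^2$. It follows that

$$\|K\|_2^2\,\|\Phi(a)-\Phi(\bar a)\|^2\le\sum_r2c_r\,r\varepsilon^2=2\varepsilon^2.\tag{6.4}$$

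For $J\ge1$, Parseval's identity for the shift $t=1/(2J)$ gives $\sum_{J\le|j|<2J}\hat K_j^2\le B^2J^{-2\alpha}$. Therefore

$$\sum_{|j|\ge J}\hat K_j^2\le CJ^{-2\alpha}.$$

So $\bar a$ is supported in $\{|j|\le C\varepsilon^{-1/\alpha}\}$ and has at most $2J+1+CJ^{-2\alpha}\varepsilon^{-2}$ nonzero coordinates. With $J=\varepsilon^{-2/(1+2\alpha)}$, this number is at most $CJ$.

The vectors of the unit ball with these two properties have an $\varepsilon^2$-net of cardinality at most $\exp\{CJ\log(1/\varepsilon)\}$. Combine it with an $\varepsilon$-net for $\|K\|_2\in[0,B]$. Then (6.2)–(6.4) give (6.1).

The square root of the bound in (6.1) is integrable at $0$. By Dudley's bound (5.4), $\xi$ has a version with bounded, uniformly $d$-continuous paths. These paths are uniformly $\partial_2$-continuous because $d\le C\partial_2^{1/2}$. $\square$
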